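# Stale Gradients Raise the Worst-Case Stationarity Floor of Projected SGD: Sharp Bounds for All Diminishing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Javidi and Touri (2026) analyze projected stochastic gradient descent (SGD) in which a server sums stale gradient estimates from $n$ agents. Each estimate has second moment at most $G$. For smooth objectives and vanishing bias, they bound the long-run mean squared projected gradient by $\frac52n^2G$, with or without delay. We determine how far this floor can be lowered when delays are independent of the samples. For every diminishing step size, the best constant is $\frac16$ without delay. It is $\frac14-\Theta(C^{-1/2})$, as $C\to\infty$, when delays have second moment at most $C$. For each large $C$, a single four-dimensional linear problem has constant $O(1/C)$ with fresh gradients and $\frac14-O(C^{-1/2})$ with stale ones. We also find the best delay-independent bound when the bias does not vanish.

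## 1 Introduction

In smooth unconstrained optimization, a fixed gradient delay affects only lower-order terms in the rate of SGD (Arjevani et al., 2020; Stich and Karimireddy, 2020). Zheng, Javidi and Touri (2026), henceforth ZJT, pursue this theme for a constrained federated method. Their server stores the latest estimate from each agent and applies it until a new one arrives. For non-convex objectives, they show that the mean squared projected gradient is $O(1)$, as it is without delay. Every delay-dependent term in their bound vanishes in the limit. We ask what the limiting value really is, and whether it too is unaffected by delay.

It is known that this value, which we call the *floor*, can be positive without delay. Ghadimi et al. (2016) bound it by a multiple of the noise variance. Zheng and Lamperski (2025, Example 1) give a scalar problem whose floor is at least $G/10$. Gao et al. (2024) prove a related lower bound for proximal SGD, using a quadratic regularizer tuned to the step sizes, and remove the floor with momentum. The floor concerns this particular stationarity measure: the gradient of a fixed Moreau envelope does become small (Davis and Drusvyatskiy, 2019). None of these results identifies the worst-case floor or its dependence on staleness.

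**Table 1:** Bounds on the worst-case floor, for one agent. The limiting bias $\bar q$ is zero unless shown.

| Work | Delay | Upper bound | Lower bound |
|---|---|---|---|
| Ghadimi et al. (2016) | none | $O(G)$ | |
| Zheng and Lamperski (2025) | none | | $G/10$ |
| ZJT | any finite $C$ | $\frac52(G+\bar q^2)$ | |
| **Theorem 1** | any finite $C$ | $\max_{0\le s\le\sqrt G}(s+\bar q)^2(1-s^2/G)$ | the same, as $C\to\infty$ |
| **Theorem 2** | given large $C$ | $(\frac14-\Omega(C^{-1/2}))G$ | $(\frac14-O(C^{-1/2}))G$ |
| **Theorem 3** | none | $G/6$ | $G/6$ |

**Contributions.** We assume throughout that delays are independent of the samples. Theorem 1 replaces the bound of ZJT by the smallest one that holds for all $C$. Theorem 2, our main result, finds the exact order at which the worst-case floor approaches this value when the bias vanishes. It also shows that staleness alone can turn a problem with almost no floor into an almost worst-case problem. Theorem 3 supplies the delay-free benchmark and shows that delays of a single step already exceed it. Each lower-bound instance works for all diminishing step sizes at once.

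**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection onto the feasible set, $[\cdot]_+$ for the coordinatewise positive part, and $\mathbf 1$ for the all-ones vector. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Problem Formulation

A server and $n$ agents seek to minimize $f=\sum_{i=1}^nf_i$ over a closed convex set $\mathcal S\subset\mathbb R^d$. Agent $i$ answers the query $x(t)$ with an estimate $g_i(x(t),\xi(t))$ of $\nabla f_i(x(t))$, where $\xi(t)$ is a random sample. At time $t$, the server holds an answer from agent $i$ with time stamp $\tau_i(t)\in\{0,\dots,t\}$. Denote this answer by
$$\hat g_i(t)=g_i\big(x(\tau_i(t)),\xi(\tau_i(t))\big).$$

## 3 The Main Results

From a fixed $x(0)\in\mathcal S$, the method of ZJT iterates
$$x(t+1)=\Pi[x(t)-\eta(t)g(t)],\qquad g(t)=\sum_{i=1}^n\hat g_i(t).$$
The step size is *diminishing*: deterministic, positive and non-increasing, with $\eta(t)\to0$ and $\sum_t\eta(t)=\infty$. For $K>0$, define the projected gradient and its floor by
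$$h(t)=\frac{x(t)-\Pi[x(t)-K\eta(t)\nabla f(x(t))]}{K\eta(t)},\qquad H_K=\limsup_{T\to\infty}\frac{\sum_{t\le T}\eta(t)\,\mathbb E\|h(t)\|^2}{\sum_{t\le T}\eta(t)}.$$
The quantity studied by ZJT is $H_1$.

### 3.1 Analysis

We make three assumptions.

**Assumption 1 (Objective functions).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal S$, and $f$ is bounded below on $\mathcal S$.

Let $\mathcal F_t$ be generated by all the time stamps together with $\xi(0),\dots,\xi(t-1)$.

**Assumption 2 (Gradient estimators).** The samples $\xi(t)$ are independent. For some $G>0$ and some bounded deterministic sequence $q(t)$,
$$\mathbb E\big[\|g_i(x(t),\xi(t))\|^2\mid\mathcal F_t\big]\le G,\qquad \big\|\mathbb E[g_i(x(t),\xi(t))\mid\mathcal F_t]-\nabla f_i(x(t))\big\|\le q(t).$$
We put $\bar q=\limsup_t q(t)$.

**Assumption 3 (Delay).** The family of time stamps is independent of the samples, and $\mathbb E(t-\tau_i(t))^2\le C$ for all $i,t$.

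**Remark 1.** ZJT do not spell out that the samples are independent of one another and of the time stamps. Our upper bounds use this. On the other hand, ZJT require independent delays, the scaled-delay condition $\tau_i(t)\ge\kappa t$, and a Lipschitz condition on the mean estimates. Our upper bounds need none of these three conditions, and our examples satisfy all of them.

For the upper bounds, fix a sequence of horizons along which the limit superior defining $H_K$ is attained. Thin it so that the countably many averages used below converge. For a process with $\sup_t\mathbb E|Z(t)|<\infty$, let
$$\operatorname{Av}Z=\lim\frac{\sum_{t\le T}\eta(t)\,\mathbb EZ(t)}{\sum_{t\le T}\eta(t)}$$
along these horizons. This average is invariant under time shifts, because $\sum_t|\eta(t)-\eta(t+1)|<\infty$. For vector processes, use the seminorm $\|Z\|_*=(\operatorname{Av}\|Z\|^2)^{1/2}$, and write $Z\approx Z'$ if $\|Z-Z'\|_*=0$.

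Suppressing the argument $t$, put $x'=x(t+1)$ and
$$a=\nabla f(x),\quad P=\frac{x-x'}{\eta},\quad \nu=g-P,\quad \Delta=\|g\|^2-\|\nu\|^2,\quad h^+=\frac{x'-\Pi[x'-K\eta a]}{K\eta}.$$
Thus $P$ is the part of $g$ that moves the iterate, and $\nu$ is the part absorbed by the constraint. Let $e_i(t)$ be the noise $g_i(x(s),\xi(s))-\mathbb E[g_i(x(s),\xi(s))\mid\mathcal F_s]$ evaluated at $s=\tau_i(t)$, and let $e=\sum_ie_i$.

The first lemma collects routine facts. It is proved in Appendix A.

**Lemma 1.** Under Assumptions 1–3:

- (a) The vectors $\nabla f_i(x(t))$, $a$, $h$ and $h^+$ have norm at most $B=n(\sqrt G+\sup_tq(t))$. Given the time stamps, $\hat g_i$ and $e_i$ have second moments at most $G$, and $g$ and $P$ have second moments at most $n^2G$.
- (b) $\operatorname{Av}\langle a,P\rangle\le0$.
- (c) $\|h^+-h\|\le\|P\|/K$. Also, $\nabla f_i(x(t+1))\approx\nabla f_i(x(t))$ and $h(t+1)\approx h^+(t)$.
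- (d) $\operatorname{Av}\langle a,e\rangle=0$ and $\|\hat g_i-e_i-\nabla f_i(x)\|_*\le\bar q$.

The second lemma is deterministic. On a half-line, the update is Lindley's queueing recursion, and the lemma adapts the classical device of squaring that recursion (Kingman, 1962). Inequality (2) is a linearized form of the envelope argument of Davis and Drusvyatskiy (2019).

**Lemma 2.** We have $\Delta\ge\|P\|^2$, and for every $\lambda>0$,
$$\lambda^2\|h^+\|^2+\Delta+\|\nu-\lambda(a-h^+)\|^2\le\|g-\lambda a\|^2+2\lambda\langle a,P\rangle,\tag{1}$$
$$2K\langle g,h\rangle\le\Delta+2K\langle a,P\rangle+K^2\big(\|a-h\|^2-\|a-h^+\|^2\big).\tag{2}$$

*Proof.* Let $z=x-K\eta h$ and $z^+=x'-K\eta h^+$, both of which lie in $\mathcal S$. The optimality condition for $x'$ says that $\langle\nu,y-x'\rangle\ge0$ for all $y\in\mathcal S$. Taking $y=x$, $z^+$ and $z$ gives, respectively,
$$\langle\nu,P\rangle\ge0,\qquad\langle\nu,h^+\rangle\le0,\qquad K\langle\nu,h\rangle\le\langle\nu,P\rangle.\tag{3}$$
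Hence $\Delta=\|P\|^2+2\langle\nu,P\rangle\ge\|P\|^2$.

The optimality condition for $z^+$ gives $\langle a-h^+,h^+\rangle\ge0$. Together with (3), this shows that $\langle h^+,\lambda(a-h^+)-\nu\rangle\ge0$. Therefore
$$\lambda^2\|h^+\|^2+\|\lambda(a-h^+)-\nu\|^2\le\|\lambda a-\nu\|^2=\|g-\lambda a\|^2-\Delta+2\lambda\langle a,P\rangle,$$
which is (1).

Finally, $z^+$ is at least as close to $x'-K\eta a$ as $z$ is. Thus $K^2\|a-h^+\|^2\le\|K(a-h)+P\|^2$. Expanding and adding twice the last inequality in (3) gives (2). ∎

Averaging (1) and applying Lemma 1(b,c), we obtain
$$\lambda^2H_K+\operatorname{Av}\Delta+\|\nu-\lambda(a-h^+)\|_*^2\le\|g-\lambda a\|_*^2.\tag{4}$$
If $\bar q=0$, Lemma 1(d) gives $g\approx a+e$, and hence
$$\|g-a\|_*=\|e\|_*,\qquad\|g-2a\|_*^2=\|g\|_*^2\le n^2G.\tag{5}$$

**Conventions for the examples.** Every example starts at $x(0)=0$ and uses *$D$-holding* for some integer $D\ge1$. Given $\kappa\in(0,1)$, choose a multiple $t_0$ of $D$ with $t_0\ge D/(1-\kappa)$. Set $\tau_i(t)=t$ for $t<t_0$, and $\tau_i(t)=D\lfloor t/D\rfloor$ afterwards. These stamps are deterministic, non-decreasing and at least $\kappa t$. The delays are at most $D-1$. From $t_0$ on, time is divided into *blocks* of $D$ steps that use the same estimate.

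We describe each example by one objective $f$ and one estimator $g$. To pass to $n$ agents, give each agent $\theta f$ and $\theta g$, with common samples and stamps. This runs the one-agent example with step size $n\theta\eta(t)$ and multiplies $h$ by $n\theta$. Our estimates hold for all diminishing step sizes, so we may use $\theta>0$ to normalize the second moment.

#### 3.1.1 Main Results

The first theorem gives the best bound that does not involve $C$.

**Theorem 1.** Fix a diminishing step size and $K>0$. Under Assumptions 1–3,
$$H_K\le n^2\max_{0\le s\le\sqrt G}(s+\bar q)^2\Big(1-\frac{s^2}G\Big).$$
The right side equals the supremum of $H_K$ over all instances with the given $n,G,\bar q$ and any finite $C$. For $\bar q=0$, it is $n^2G/4$.

If $\bar q=0$ and each estimator has conditional variance at most $\sigma^2$, then $H_K\le n^2\sigma^2$. This is also the supremum when $G$ and $C$ are unrestricted.

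*Proof.* Define $s$ by $\|a\|_*=n(s+\bar q)$. If $s\le0$, then $H_K\le\|a\|_*^2\le n^2\bar q^2$, which suffices. Otherwise, Lemma 1(d) gives $\operatorname{Av}\langle a,g\rangle\ge n^2s(s+\bar q)$. By (4),
$$\frac{H_K}{n^2}\le\frac G{\lambda^2}-\frac{2s(s+\bar q)}\lambda+(s+\bar q)^2.$$
For $\lambda=G/(s(s+\bar q))$, the right side is $(s+\bar q)^2(1-s^2/G)$. Since $H_K\ge0$, we must have $s\le\sqrt G$. The variance bound follows from (4) and (5) with $\lambda=1$.

For sharpness, fix $s\in(0,\sqrt G)$ and $\varepsilon>0$. Take $\mathcal S=[0,\infty)$ and $f(x)=(s+\bar q)x$. Put
$$\pi=\frac{(s+\varepsilon)^2}{G+2s\varepsilon+\varepsilon^2}.$$
Let $g=-\varepsilon$ with probability $1-\pi$, and $g=-\varepsilon+(s+\varepsilon)/\pi$ otherwise. This estimator has mean $s$, bias $\bar q$ and second moment $G$.

After $r$ steps of a block with $g=-\varepsilon$, we have $x(t)\ge r\varepsilon\eta(t)$. So $h(t)=s+\bar q$ once $r\ge K(s+\bar q)/\varepsilon$. Therefore
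$$H_K\ge(1-\pi)(s+\bar q)^2\Big(1-\frac{\lceil K(s+\bar q)/\varepsilon\rceil}D\Big).$$
Let $D\to\infty$, then $\varepsilon\to0$, and maximize over $s$. For the variance statement, take $\bar q=0$ and $G=s^2+\sigma^2$. The resulting limit $s^2\sigma^2/(s^2+\sigma^2)$ tends to $\sigma^2$ as $s\to\infty$. ∎

We next ask how much staleness is needed to come close to this bound. Fix $n$, $G$ and a diminishing step size. Let $\Phi(C)$ be the supremum of $H_1/(n^2G)$ over all instances that satisfy Assumptions 1–3 with $\bar q=0$.

**Theorem 2.** For every $C>0$,
$$\frac14-\frac{236}{\sqrt C}\ \le\ \Phi(C)\ \le\ \frac14-\frac1{520(1+4\sqrt C)}.$$
Moreover, for each $C\ge111^2$, there is a linear objective on a polyhedral cone in $\mathbb R^4$, with unbiased additive two-point noise, such that for every diminishing step size:

- (i) $H_1\ge(\frac14-236/\sqrt C)\,n^2G$ under a fixed sequence of delays bounded by $\sqrt C$;
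- (ii) $H_1=O(n^2G/C)$ without delay.

**Remark 2.** The upper bound is a stability argument. Near equality in (4) forces each stored estimate to change very little from step to step, while the delay condition forces it to be refreshed. For the lower bound, the scalar example above is too slow, because the iterate needs about $1/\varepsilon$ steps to climb away from the boundary. In the four-dimensional cone, the fall of two coordinates lifts the other two quickly.

*Proof of the upper bound.* Put $N=n^2G$, $\delta=N-4H_1$ and $r=\nu-2(a-h^+)$. By (4) and (5) with $\lambda=2$,
$$\big(N-\|g\|_*^2\big)+\|P\|_*^2+\|r\|_*^2\le\delta.\tag{6}$$
Choose an agent $I$ uniformly and independently of everything else. Set $y=n\hat g_I$ and $w=ne_I$. Averaging $y$ over $I$ gives $g$, so $\|y-g\|_*^2\le N-\|g\|_*^2$. By Lemma 1(d),
$$w\approx(y-g)+P+r-2h^++\big(2a-n\nabla f_I(x)\big).$$

Write $\partial Z(t)=Z(t)-Z(t-1)$, so that $\|\partial Z\|_*\le2\|Z\|_*$. By Lemma 1(c), $\|\partial h^+\|_*\le\|P\|_*$, and the increments of the last bracket have seminorm zero. Cauchy–Schwarz and (6) now give
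$$\|\partial w\|_*^2\le\big(2\|y-g\|_*+4\|P\|_*+2\|r\|_*\big)^2\le24\delta.\tag{7}$$

Condition on $I$ and on the time stamps. If $\tau_I(s)\ne\tau_I(s-1)$, then $w(s)$ and $w(s-1)$ are martingale differences with different indices, so they are orthogonal. The conditional second moment of $w(s)$ is then at most that of $\partial w(s)$.

Let $J=\lfloor4\sqrt C\rfloor+1$ and $t\ge J$. If $t-\tau_I(t)<J$, then $\tau_I(t)>t-J\ge\tau_I(t-J)$. The stamp therefore changes for the last time at some $s\in(t-J,t]$, and $w(t)=w(s)$. The complementary event has probability at most $C/J^2\le1/16$. On that event, the conditional second moment of $w(t)$ is at most $N$. Hence
$$\mathbb E\|w(t)\|^2\le\sum_{j=0}^{J-1}\mathbb E\|\partial w(t-j)\|^2+\frac N{16}.$$
By (4) and (5) with $\lambda=1$, and by Jensen's inequality, $H_1\le\|e\|_*^2\le\|w\|_*^2$. Averaging the last display and using (7), we get $(N-\delta)/4\le24J\delta+N/16$. Thus $\delta\ge N/(130J)$, which proves the bound. ∎

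*Proof of the lower bound and of (i).* The lower bound is trivial if $C<111^2$. Otherwise, use $D$-holding with $D=\lfloor\sqrt C\rfloor+1$, and put $\varepsilon=111/D\le1$.

**The instance.** Write $x=(u,v)\in\mathbb R^2\times\mathbb R^2$. Let $c=(1,3)$ and $b(u)=3u_2-2u_1$, and define
$$\mathcal S=\{u,v\ge0:\ b(u)+v_1+v_2\ge0,\ \ b(v)+u_1+u_2\ge0\},\qquad f(x)=\langle c,u\rangle+\langle c,v\rangle.$$
The estimator equals $(2c+\varepsilon\mathbf 1,-\varepsilon\mathbf 1)$ or $(-\varepsilon\mathbf 1,2c+\varepsilon\mathbf 1)$, with equal probabilities. It is unbiased, and its second moment is $40+16\varepsilon+4\varepsilon^2$.

The instance is symmetric in the two halves of $x$. Within any step or block, we call $u$ the *lowered* half, which receives $2c+\varepsilon\mathbf 1$, and $v$ the *raised* half. The argument below applies to every realization of the samples.

**Step 1: one update.** The optimality conditions for the projection are
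$$x'=x-\eta g+\mu\,(-2,3,1,1)+\mu'\,(1,1,-2,3)+\omega.\tag{8}$$
Here $\mu,\mu'\ge0$ belong to the two coupling constraints, and $\omega\ge0$ to the sign constraints. Each multiplier vanishes unless its constraint is tight at $x'$.

We have $x'\ne0$, because $x-\eta g$ has positive inner product with $(0,0,1,1)\in\mathcal S$. If $u_1'=0$ and $\mu>0$, tightness would force $x'=0$. The same is true if $v_1'=0$ and $\mu'>0$. So in any coordinate where $\omega$ is positive, the two coupling terms in (8) are non-negative. It follows that
$$\omega\le[\eta g-x]_+.\tag{9}$$
In particular, $\omega$ vanishes on the raised half. We record five facts.

(F1) *At all times, $u_1\ge u_2$ and $v_1\ge v_2$.* If $\mu>0$, tightness gives $2u_1'\ge3u_2'$. If $\mu=0$, then $u'=[u-\eta(2c+\varepsilon\mathbf 1)+\mu'\mathbf 1]_+$, which preserves the order. The argument for $v$ is the same.

(F2) *In each step, $b(v)$ increases by at least $\varepsilon\eta$, and $3v_1+2v_2$ by at least $5\varepsilon\eta$.* Indeed, $v'=v+(\varepsilon\eta+\mu)\mathbf 1+\mu'(-2,3)$.

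(F3) *If $u=0$, then $u'=0$.* The projection of $x-\eta g$ onto the orthant is $(0,v+\varepsilon\eta\mathbf 1)$, and this point lies in $\mathcal S$.

(F4) *If $u=0$ and $b(v)\ge7\eta$, then $\|h\|^2=10$.* By (F1), $v_1\ge v_2\ge b(v)\ge7\eta$. The projection of $x-\eta(c,c)$ onto the orthant is therefore $(0,v-\eta c)$. It lies in $\mathcal S$ because $b(c)=7$. Hence $h=(0,c)$.

(F5) *The linear function $Q(x)=4u_1+u_2+4v_1+v_2$ satisfies*
$$Q(x')\le Q(x)+5\varepsilon\eta-2\eta\cdot1_{\{u'\ne0\}}.$$
Indeed, $Q$ vanishes on both coupling vectors in (8), so $Q(x')-Q(x)=Q(\omega-\eta g)$. The raised half contributes $5\varepsilon\eta$. By (9), each lowered coordinate contributes at most zero. A lowered coordinate with $u_j'>0$ has $\omega_j=0$, and so contributes at most $-2\eta$.

**Step 2: unfinished steps are rare.** Give time $t$ the weight $\eta(t)$, and put $W_T=\sum_{t\le T}\eta(t)$. Call a step *unfinished* if $u'\ne0$. Since $Q(x(0))=0$ and $Q\ge0$ on $\mathcal S$, (F5) shows that the unfinished steps up to time $T$ have total weight at most $\frac52\varepsilon W_T$.

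Call a block *finished* if it ends with $u=0$. By (F3), every step of any other block is unfinished.

**Step 3: the lift.** Consider a block whose two predecessors are finished, and let $\bar\eta$ be its first step size. We claim that $b(v(t))\ge7\bar\eta$ at every time $t$ of this block with $u(t)=0$. Note that the step sizes in the preceding block sum to at least $D\bar\eta$.

Suppose first that the preceding block raised the same half. At the start of that block, one half was zero, so feasibility gave $b\ge0$ on both halves. By (F2), $b(v(t))\ge\varepsilon D\bar\eta=111\bar\eta$.

Suppose instead that the halves have just exchanged roles. The block then starts with $v=0$. By (F1) and (F2), the initial value $A$ of $u_1$ is at least $111\bar\eta$, and the initial value of $u_2$ is at most $A$. By (F2), $b(v)>0$ after every step, so $\mu'=0$ throughout the block.

Let $\ell$ and $\Lambda$ be the sums of $\eta$ and $\mu$ over the steps taken so far in the block. Put $\rho=\varepsilon\ell+\Lambda$. Induction in (8) gives
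$$v=\rho\mathbf 1,\qquad u_1\ge A-3\ell-2\rho,\qquad u_2\le[A-6\ell]_++3\rho.$$
Consider the first time in the block at which $u=0$ or $6\ell\ge A$. It is no later than $t$. At that time, $u_2\le3\rho$ and $\ell\le A/6+\bar\eta$. The first coupling constraint yields
$$A-6\bar\eta-4\rho\le2u_1\le3u_2+2\rho\le11\rho.$$
Thus $\rho\ge(A-6\bar\eta)/15\ge7\bar\eta$. Since $b(v)=\rho$ is non-decreasing, the claim follows.

**Step 4: counting.** By Step 3 and (F4), $\|h(t)\|^2=10$ at all times $t\le T$, except possibly at the following:

- Times before the third block. Their total weight is finite.
- Times in the two blocks after an unfinished block. Their weight is at most $5\varepsilon W_T$.
- The first time of each remaining block. Their weight is at most $W_T/D$.
- Other times with $u(t)\ne0$. Each follows an unfinished step, so their weight is at most $\frac52\varepsilon W_T$.

The last three bounds use that $\eta$ is non-increasing. Hence $H_1\ge10(1-8\varepsilon)$. The second moment is at most $40+20\varepsilon$, so after normalization,
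$$\frac{H_1}{n^2G}\ge\frac{[1-8\varepsilon]_+}{4+2\varepsilon}\ge\frac14-\frac{17}8\varepsilon\ge\frac14-\frac{236}{\sqrt C}.\qquad∎$$

*Proof of (ii).* Run the same instance without delay. By (8) and (9),
$$Q(x')\le Q([x-\eta g]_+)\le Q(x)+5\varepsilon\eta-\min\{4u_1+u_2,\,2\eta\}.$$
Put $y=Q(x)/\eta$ and $p=\min\{y,2\}$. Select a half that carries at least half of $Q(x)$. The fresh sample lowers it with probability $\frac12$. Thus $Q(x')/\eta\le y+5\varepsilon-\beta p/2$, where $\beta$ is conditionally a fair Bernoulli variable.

The function $\phi(y)=\int_0^y\min\{s,2\}\,ds$ is increasing on $[0,\infty)$ and has a $1$-Lipschitz derivative. Therefore
$$\mathbb E[\phi(Q(x')/\eta)\mid\mathcal F_t]\le\phi(y)+p\Big(5\varepsilon-\frac p4\Big)+\frac12\Big(25\varepsilon^2+\frac{p^2}8\Big)\le\phi(y)-\frac{p^2}8+113\varepsilon^2.$$
The derivative of $\eta\,\phi(Q/\eta)$ with respect to $\eta$ lies in $[-2,0]$. So the non-negative process $V(t)=\eta(t)\phi(y(t))$ satisfies
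$$\mathbb EV(t+1)\le\mathbb EV(t)+\eta(t)\Big(113\varepsilon^2-\frac{\mathbb Ep(t)^2}8\Big)+2\big(\eta(t)-\eta(t+1)\big).$$
Summing over $t$ gives $\operatorname{Av}p^2\le904\varepsilon^2$.

Finally, test the optimality condition for $z=x-\eta h$ against $0\in\mathcal S$. This gives $\langle h,z\rangle\ge\langle a,z\rangle\ge0$, and hence $\eta\|h\|\le\|x\|\le Q(x)$. Also $\|h\|\le\|a\|=\sqrt{20}$. Thus $\|h\|^2\le5p^2$, and $H_1=O(\varepsilon^2)=O(1/C)$. The second moment is at least $40$, so (ii) follows. ∎

The last theorem treats short delays and general $K$. Define the mean delay by
$$m=\limsup_{T\to\infty}\frac{\sum_{t\le T}\eta(t)\,\frac1n\sum_i\mathbb E[t-\tau_i(t)]}{\sum_{t\le T}\eta(t)}\le\sqrt C.$$

**Theorem 3.** Fix a diminishing step size. Under Assumptions 1–3 with $\bar q=0$, for every $K>0$,
$$H_K\le\frac{(1+2m)\,n^2G}{4+2K}.\tag{10}$$

- (a) Without delay, (10) is attained by a linear problem in dimension two. In that problem, almost surely, $\|h(t)\|^2\ge n^2G/(4+2K)$ for all large $t$. In particular, $\Phi(0)=\frac16$.
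- (b) Without delay, if the conditional variances are at most $\sigma^2$ and $G$ is unrestricted, the supremum of $H_K$ is $n^2\sigma^2/(1+2K)$.
- (c) Delays in $\{0,1\}$ suffice to give $H_1\ge\frac{17}{100}n^2G$. Hence $\Phi(C)>\Phi(0)$ for every $C\ge1$.
- (d) For each fixed $D$, the worst-case floor under $D$-holding is $(1+o(1))\,Dn^2G/(2K)$ as $K\to\infty$. Here $D=1+2m$.

The proof is in Appendix B.

**Remark 3.** For $K=1$, Theorems 1 and 3 show that allowing arbitrary finite $C$ multiplies the worst-case floor by exactly $\frac32$ under a second-moment bound. Under a variance bound, the factor is exactly $3$. Part (d) shows that the effect persists when stationarity is measured at a coarser scale.

**Remark 4.** The increase in the worst case comes from reusing samples. Suppose that, for all large $t$, no stamp used at time $t$ has been used before. A constant lag common to all agents is an example. Given the stamps, $h(t)$ then does not depend on $\xi(\tau_i(t))$, so $\mathbb E\langle e(t),h(t)\rangle=0$. Inequality (11) in Appendix B then gives the delay-free bound.

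## 4 Conclusion

When delays are independent of the samples and the bias vanishes, the constant $\frac52$ of ZJT can be lowered to $\frac14$, and no further uniformly in $C$. Stale and fresh projected SGD have worst-case floors of the same order but of different size, for every diminishing step size. On a single problem, the two floors can differ by a factor of order $C$.

We have not determined $\Phi(C)$ exactly for finite $C>0$. Our sharpness results for $n>1$ use noise shared by the agents, as the model permits. The best constants for independent noise across agents remain open.

## References

- Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.
- Y. Gao, A. Rodomanov and S. U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.
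- S. Ghadimi, G. Lan and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155:267–305, 2016.
- J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.
- S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *Journal of Machine Learning Research*, 21, 2020.
- X. Zheng, T. Javidi and B. Touri. Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need. arXiv:2603.02639, 2026.
- Y. Zheng and A. Lamperski. Quantitative convergence analysis of projected stochastic gradient descent for non-convex losses via the Goldstein subdifferential. arXiv:2510.02735, 2025.

## Appendix A. Proof of Lemma 1

(a) Assumption 2 and Jensen's inequality give $\|\nabla f_i(x(t))\|\le\sqrt G+q(t)$. Since projection is nonexpansive, $\|h\|,\|h^+\|\le\|a\|$ and $\|P\|\le\|g\|$. The moment bounds follow from Assumption 2 by conditioning on the stamps.

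(b) Smoothness gives $\eta\langle a,P\rangle\le f(x)-f(x')+\frac{nL}2\eta^2\|P\|^2$. Take expectations and sum. The claim follows because $f$ is bounded below and $\sum_{t\le T}\eta(t)^2=o(\sum_{t\le T}\eta(t))$.

(c) The first claim holds because $\mathrm{Id}-\Pi$ is nonexpansive. The second follows from $\|\nabla f_i(x')-\nabla f_i(x)\|\le L\eta\|g\|$.

For the third, put $R(\gamma,a)=(x'-\Pi[x'-\gamma a])/\gamma$. This map is $1$-Lipschitz in $a$ and has norm at most $\|a\|$. For $\gamma'\le\gamma$, nonexpansiveness gives $\|\gamma R(\gamma,a)-\gamma'R(\gamma',a)\|\le(\gamma-\gamma')\|a\|$. Consequently,
$$\|h(t+1)-h^+(t)\|\le\|a(t+1)-a(t)\|+2B\Big(1-\frac{\eta(t+1)}{\eta(t)}\Big).$$
The first term has seminorm zero by the second claim. So does the other, because $\sum_t\eta(t)(1-\eta(t+1)/\eta(t))^2\le\eta(0)$.

(d) Fix an integer $J\ge1$. Outside an event of probability at most $C/J^2$, we have $\tau_i(t)\ge t-J$ and
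$$\|x(t)-x(\tau_i(t))\|\le\sum_{j=1}^J\eta(t-j)\|g(t-j)\|.$$
Since $J$ is arbitrary, $x(t)-x(\tau_i(t))\to0$ and $\tau_i(t)\to\infty$ in probability. By smoothness and bounded convergence, $\mathbb E\|\nabla f_l(x(t))-\nabla f_l(x(\tau_i(t)))\|^2\to0$ for every $l$. Likewise, $\limsup_t\mathbb E\,q(\tau_i(t))^2\le\bar q^2$. Together these prove the second claim.

Conditioning on the stamps gives $\mathbb E\langle a(\tau_i(t)),e_i(t)\rangle=0$. By Cauchy–Schwarz, $\mathbb E\langle a(t),e_i(t)\rangle\to0$, which proves the first claim. ∎

## Appendix B. Proof of Theorem 3

**Upper bounds.** Average (2). Its last term averages to zero, by Lemma 1(c) and shift invariance. Since $g\approx a+e$ and $\langle a,h\rangle\ge\|h\|^2$, we get $2KH_K\le\operatorname{Av}\Delta-2K\operatorname{Av}\langle e,h\rangle$. Adding (4) gives
$$(\lambda^2+2K)H_K\le\|g-\lambda a\|_*^2-2K\operatorname{Av}\langle e,h\rangle.\tag{11}$$

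Conditioning on the stamps shows that $\mathbb E\langle e_i(t),h(t)\rangle=\mathbb E\langle e_i(t),h(t)-h(\tau_i(t))\rangle$. Put $\zeta(t)=h(t+1)-h^+(t)$, so that $\zeta\approx0$. If $t-\tau_i(t)\le J$, then by Lemma 1(c),
$$\|h(t)-h(\tau_i(t))\|\le\frac1K\sum_{s=\tau_i(t)}^{t-1}\|P(s)\|+\sum_{j=1}^J\|\zeta(t-j)\|.$$
Multiply by $\|e_i(t)\|$ and apply Cauchy–Schwarz, given the stamps. The first sum contributes at most $nG\,\mathbb E[t-\tau_i(t)]/K$ to the expectation. The contribution of the second sum averages to zero. Delays longer than $J$ contribute at most $2B\sqrt G\,C/J^2$.

Summing over $i$ and letting $J\to\infty$ yields $|\operatorname{Av}\langle e,h\rangle|\le mn^2G/K$. Now (5) and (11) give (10) when $\lambda=2$. They give the upper bound in (b) when $\lambda=1$ and $m=0$.

**Lower bounds.** Take $d\ge2$, $\mathcal S=[0,\infty)^d$ and $f(x)=\langle\mathbf 1,x\rangle$. The coordinates of $h$ are then $h_l=\min\{1,x_l/(K\eta)\}$. Use $D$-holding, and put $k=K/D$ and $\alpha=d/(d-1)$.

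At a query $x$, let $j$ be the first index of a largest coordinate. Draw an index $j'$ with
$$p_l=\mathbb P(j'=l)=\frac{k\,1_{\{l=j\}}+\alpha-1}{k+\alpha}.$$
These probabilities sum to one, because $d(\alpha-1)=\alpha$. Writing $\mathbf 1_l$ for the $l$-th basis vector, return
$$g=k(\mathbf 1_j-\mathbf 1_{j'})+\alpha(\mathbf 1-\mathbf 1_{j'})=\mathbf 1-(k+\alpha)(\mathbf 1_{j'}-p).$$
This estimator is unbiased. Its variance is $(k+\alpha)^2(1-\|p\|^2)=2k+\alpha$. For $d=2$, its second moment is $2k+4$.

Call a block a *switch* if $j'\ne j$. Given the past, this has probability $1/(k+\alpha)$, so a switch occurs almost surely. In a block that is not a switch, $g_j=0$, and the largest coordinate stays fixed. In a switch, $g_{j'}=-k$. After $r$ steps of the switch, therefore, $x_{j'}(t)\ge(r/D)K\eta(t)$.

By induction, every block after the first switch begins with $\max_lx_l(t)\ge K\eta(t)$. In such a block, at offset $r\in\{0,\dots,D-1\}$,
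$$\|h(t)\|^2\ge\begin{cases}1&\text{if }r=0\text{ or the block is not a switch},\\ (r/D)^2&\text{otherwise.}\end{cases}$$
The four claims now follow by choosing the parameters and normalizing.

(a) Take $D=1$ and $d=2$. Eventually $\|h(t)\|^2\ge1$ at every time, and the second moment is $2K+4$.

(b) Take $D=1$ and let $d\to\infty$. Then $H_K\ge1$, and the variance tends to $2K+1$.

(c) Take $K=1$ and $D=d=2$. A switch has probability $\frac25$, so $H_1\ge\frac12\big(1+\frac35+\frac25\cdot\frac14\big)=\frac{17}{20}$. The second moment is $5$.

(d) Take $d=2$, and count only the blocks that are not switches. This gives
$$\frac{H_K}{n^2G}\ge\frac{k+1}{2(k+2)^2}=(1+o(1))\frac D{2K}\qquad(K\to\infty).$$
Since $D$-holding has $m=(D-1)/2$, this matches (10). ∎
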